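\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rd}{rd}

\begin{document}
\title{A group Krylov thresholding search algorithm (GKTS) for group sparse
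recovery at the information-theoretic limit:\\
the case of long groups and Gaussian measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how few Gaussian measurements suffice to recover \emph{all} group sparse
signals in polynomial time. The signals have $r$ groups of length $l$, at most
$s$ of which are nonzero. For $s\le r/2$ no method succeeds with fewer than
$2sl$ measurements, whereas the known guarantee for the convex $\ell_{2,1}$
model asks for about $4sl(1-s/r)$. We close this gap for long groups. If
$l\ge C(\varepsilon)r^2$, then with high probability $(2+\varepsilon)sl$
Gaussian measurements allow a deterministic algorithm, GKTS, to recover every
such signal, stably under arbitrary noise. It converges linearly and uses
$O((rl)^3)$ real operations per iteration. If
$l\ge C(\varepsilon)r^{\lceil4/\varepsilon\rceil}$, then $(1+\varepsilon)sl$
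measurements suffice to locate every signal in a list of bounded size. The
factors $2$ and $1$ are both optimal. Under the same assumptions we obtain two
results for non-Lipschitz models of $\ell_{2,q}$ type. GKTS approximates, within
a constant factor, the best objective value over vectors with at most $s$
nonzero groups. It also supplies a starting point from which FITS$^3$ without
extrapolation converges to a global minimizer, provided that this minimizer has
at most $s$ nonzero groups, all sufficiently large. The constants depend only on
$\varepsilon$ but are very large, so the results are theoretical.
\end{abstract}

\section{Introduction}

Our starting point is the group sparse optimization model
\begin{equation}\label{model}
\min_{x\in\R^n}\Big\{\cE(x):=\frac12\|Ax-b\|^2
 +\alpha\sum_{g\in\cG}\psi(\|x_g\|)\Big\}.
\end{equation}
Here $A\in\R^{m\times n}$, $b\in\R^m$, $\alpha>0$, the norms are Euclidean, and
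$\cG$ partitions the $n=rl$ coordinates into $r$ groups of length $l$. The
function $\psi$ is concave with infinite slope at the origin. The main example
is $\psi(t)=t^q$ with $0<q<1$, which gives the $\ell_{2,q}$ model.

The purpose of \eqref{model} is to reconstruct a signal $\underline x$ with at
most $s$ nonzero groups from the data
\begin{equation}\label{data}
b=A\underline x+e,
\end{equation}
and to do so with fewer measurements than the convex $\ell_{2,1}$ (group lasso)
model \cite{YL}. We are concerned with \emph{uniform} recovery, in which one
matrix must work for all $\underline x$ and $e$, including those chosen with
knowledge of $A$. If $2s\le r$, linear algebra forces $m\ge2sl$.

For Gaussian matrices, convex and greedy methods achieve uniform recovery with
$m=O(sl+s\log(r/s))$ \cite{EM,BCDH}. The leading constant for the $\ell_{2,1}$
model was studied in \cite{SPH,St}. As the groups become long, the sufficient
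condition obtained there tends to
\begin{equation}\label{convex}
m>4sl\,(1-s/r).
\end{equation}
This meets the limit $2sl$ only as $m/n\to1$, and is twice too large for small
$s/r$. Non-convex models have strong guarantees \cite{CS,Hu,Feng}, but these
concern global minimizers or suitable local ones, and global minimization is
NP-hard in general \cite{CGWY}. Donoho, Johnstone and Montanari \cite{DJM}
showed through state evolution that message passing with James--Stein shrinkage
approaches $m=sl$ for long groups. Their analysis takes the signal to be
independent of $A$, so it does not address uniform recovery. With algebraically
designed matrices, Prony's method attains $m=2sl$ but is not stable
\cite[Chapter 2]{FR}.

Several efficient algorithms are available for \eqref{model}. They include a
proximal gradient method \cite{Hu}, a support shrinking method \cite{Xue},
reweighted least squares with thresholding \cite{Feng}, and the FITS$^3$
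algorithm of Zhao, Dong, Zhao and Wu \cite{ZDZW}. Their general convergence
theorems yield stationary points. For a non-Lipschitz model this says little
about recovery, since stationarity imposes no condition on a zero group.
Moreover, FITS$^3$ never restores a deleted group, so its outcome depends on the
starting point. The experiments in \cite{ZDZW} nevertheless show higher success
rates than group lasso, and rates that rise with the group length. This raises
the question of whether long groups allow an efficient algorithm to realize the
full advantage of the non-convex model.

We prove that they do. Fix an integer $D\ge1$ and $\varepsilon>0$, let $A$ be
Gaussian, and suppose that
\begin{equation}\label{tradeoff}
m\ge\Big(1+\frac2D+\varepsilon\Big)sl,\qquad l\ge C(D,\varepsilon)\,r^D .
\end{equation}
We construct a group Krylov thresholding search algorithm (GKTS). With high
probability, and for all $b$ simultaneously, it approximates every solution with
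at most $s$ nonzero groups by a member of a list of bounded size
(Theorem~\ref{thm:list}). The convergence is linear, and an iteration costs
$O(n^3)$ operations. For $D=2$ this yields stable uniform recovery from
$(2+\varepsilon)sl$ measurements (Theorem~\ref{thm:unique}). For large $D$ it
yields list recovery from nearly $sl$ measurements. The latter is a stable, real
and unstructured counterpart of the capacity theorem for folded Reed--Solomon
codes \cite{GR}.

No constant depends on $s/r$, so sublinear sparsity is included. When $l$ is
polynomial in $r$ and $s\le r/2$ tends to infinity, a search over the
$\binom rs$ supports takes superpolynomial time. We know of no published
polynomial-time method that reaches either limit for Gaussian matrices at all
sparsity levels.

Section~\ref{sec:pre} collects notation and known facts. GKTS is constructed in
Section~\ref{sec:alg} and analyzed in Section~\ref{sec:conv}.
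Section~\ref{sec:app} returns to the model \eqref{model} and to FITS$^3$.

\section{Notation and preliminary}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean or the operator norm, and $\|\cdot\|_F$
for the Frobenius norm. The orthogonal projections onto a subspace $X$ and its
complement are $P_X$ and $P_X^\perp$. The coordinate projection onto the group
$g$ is $\Pi_g$, and $\Pi_\cS=\sum_{g\in\cS}\Pi_g$. A subspace $X\subset\R^n$ is
called \emph{split} if it is invariant under every $\Pi_g$. Its projection $P_X$
then commutes with every $\Pi_g$. We put
\[
\cS(x)=\{g:x_g\ne0\},\quad
\Sigma_t=\{x:\#\cS(x)\le t\},\quad
\|x\|_{2,1}=\sum_g\|x_g\|,\quad
\|x\|_{(s)}=\max_{\#\cS\le s}\|\Pi_\cS x\|.
\]
For an integer $t$, the vector $T_t(x)$ retains the $t$ groups of $x$ with the
largest norms, or all groups if $t\ge r$. Ties are broken in a fixed order.

An integer $D\ge1$ and a number $\varepsilon>0$ are fixed throughout. A
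\emph{constant} is a positive number depending only on $D$ and $\varepsilon$.
This applies to $c$, $C$ and the factors hidden in $O(\cdot)$. Costs are counted
in exact real arithmetic with rounding. As usual, a singular value decomposition
of an $a\times d$ matrix is charged $O(ad\min\{a,d\})$ operations. We exclude
the trivial case $b=0$.

\begin{assumption}\label{ass}
\begin{enumerate}[(i)]
\item The entries of $A$ are independent $N(0,1/m)$ variables.
\item $s\ge1$ and $(1+2/D+\varepsilon)sl\le m\le n$.
\item $l\ge C_0r^D$ for a sufficiently large constant $C_0$.
\end{enumerate}
\end{assumption}

These conditions imply $2\le r\le m/C_0$. Define
\[
\theta_0=(1+2/D+\varepsilon)^{-1/2},\qquad
\theta=(1+2/D+\varepsilon/2)^{-1/2}.
\]
Then $\sqrt{sl/m}\le\theta_0<\theta<1$ and
\begin{equation}\label{omega}
\omega:=\frac D2(1-\theta^2)-\theta^2>0.
\end{equation}
We also fix a constant $\nu\le(1-\theta)/8$ with $(1+2\nu)\theta_0^2<\theta^2$.

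The analysis relies on the following published results.

\begin{lemma}\label{lem:known}
\begin{enumerate}[(i)]
\item \textup{(\cite[Theorem II.13]{DS})} Let $Z$ be an $a\times d$ matrix of
independent $N(0,1)$ variables, and let $t>0$. Then
$\Pr(\|Z\|>\sqrt a+\sqrt d+t)\le e^{-t^2/2}$. If $a\ge d$, then also
$\Pr(\sigma_{\min}(Z)<\sqrt a-\sqrt d-t)\le e^{-t^2/2}$.
\item \textup{(Gaussian isoperimetry \cite{Bo})} Let $Z$ be a vector of
independent $N(0,1/m)$ variables, and let $F$ be closed with
$\Pr(Z\in F)\ge1/2$. Then $\Pr(\dist(Z,F)>M)\le e^{-mM^2/2}$ for $M>0$.
\item \textup{(\cite{Mi})} The ordered singular values of two matrices of the
same size satisfy $\sum_j(\sigma_j(B)-\sigma_j(B'))^2\le\|B-B'\|_F^2$.
\end{enumerate}
\end{lemma}

We also need group versions of some standard inequalities; see \cite{FR}.

\begin{lemma}\label{lem:elem}
Let $d,v\in\R^n$, and let $K,t$ be positive integers.
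\begin{enumerate}[(i)]
\item $|\ip dv|\le\|d\|_{(s)}(\|v\|+\|v\|_{2,1}/\sqrt s)$. If
$v\in\Sigma_{Ks}$, then $|\ip dv|\le\sqrt K\|d\|_{(s)}\|v\|$.
\item $\|v-T_t(v)\|\le\|v\|_{2,1}/\sqrt t$.
\item $\|T_s(v)-x\|\le2\|v-x\|$ for every $x\in\Sigma_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Sort the groups of $v$ by decreasing norm and cut them into batches
$v^1,v^2,\dots$ of $s$ groups. Then $|\ip dv|\le\|d\|_{(s)}\sum_j\|v^j\|$. The
first bound in (i) follows from $\|v^{j+1}\|\le\|v^j\|_{2,1}/\sqrt s$, and the
second from the Cauchy--Schwarz inequality. For (ii), each discarded group has
norm at most $\|v\|_{2,1}/t$. For (iii), $T_s(v)$ is a point of $\Sigma_s$
nearest to $v$.
\end{proof}

\section{Algorithm}\label{sec:alg}

The algorithm rests on a simple observation. Let $y$ be any guess for a solution
$x\in\Sigma_s$, and let $h=x-y$. On every group where $x$ vanishes, $h_g=-y_g$.
If we remove from each $h_g$ its component along the known vector $y_g$, what
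remains therefore lies in $\Sigma_s$. We also know $Ah\approx b-Ay$. From these
two facts we shall compute a subspace of \emph{bounded dimension} that is
correlated with $h$. Trying all of its basis directions then reduces the error.

Let $\kappa\le1-\theta$ be a small constant, to be fixed in
Lemma~\ref{lem:key}. For an integer $K\ge1$, put
\begin{gather*}
\kappa_K=\frac{\kappa}{5\sqrt{K+1}},\qquad
M_K=\Big(2+2\log(4D+2)+2(K+1)\log\frac9{\kappa_K}\Big)^{1/2},\\
N_K=(2D+1)M_K^2/\kappa^2.
\end{gather*}

We first round the known directions, so that only finitely many cases can occur.
For $0\ne v\in\R^d$, obtain $\rd(v)$ by rounding each coordinate of $v/\|v\|$ to
a nearest multiple of $\kappa_K/\sqrt d$. Let $\rd(0)$ be the rounding of the
first coordinate vector. Then $\rd(v)\ne0$ and
\begin{equation}\label{round}
\dist(v,\spn\{\rd(v)\})\le\kappa_K\|v\|.
\end{equation}
The lattice cubes centered at the values of $\rd$ lie in the ball of radius $2$,
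whose volume is at most $(8\pi e/d)^{d/2}$. Hence $\rd$ takes at most
$(9/\kappa_K)^d$ values.

For $y\in\Sigma_{Ks}$, the \emph{$K$-seed} of $y$ consists of the set $\cS(y)$,
the vectors $u_g=\rd(y_g)$ for $g\in\cS(y)$, and the vector $\lambda=\rd(b-Ay)$.
We regard $u_g$ as a vector of $\R^n$ supported on $g$. Since $r\le m$ and
$sl\le m$, all $K$-seeds belong to a set that is independent of $A$ and $b$ and
has at most
\begin{equation}\label{seeds}
2^m(9/\kappa_K)^{(K+1)m}
\end{equation}
elements.

Next we grow Krylov spaces from the seed, splitting every new vector of $\R^n$
into its groups:
\[
\cY_{-1}=\spn\{\lambda\},\quad \cX_0=\spn\{u_g\},\quad
\cY_i=\cY_{i-1}+A\cX_i,\quad
\cX_{i+1}=\cX_i+\sum_{g}\Pi_gA^\top\cY_i .
\]
The associated \emph{layers} are $X_0=\cX_0$, $Y_0=\cY_0$,
\[
X_i=\cX_i\cap\cX_{i-1}^\perp,\quad Y_i=\cY_i\cap\cY_{i-1}^\perp
\quad(1\le i\le D),\qquad
X_{D+1}=\cX_D^\perp,\quad Y_{D+1}=\cY_D^\perp .
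\]
They form orthogonal decompositions of $\R^n$ and $\R^m$, and every $X_i$ is
split. Because $A\cX_i\subset\cY_i$ and $A^\top\cY_i\subset\cX_{i+1}$ for
$i\ge0$, the matrix $A$ is block bidiagonal:
\begin{equation}\label{bidiag}
AX_0\subset Y_0,\qquad AX_i\subset Y_{i-1}\oplus Y_i\quad(1\le i\le D+1).
\end{equation}
We shall use the blocks
\[
B_i=P_{\cY_{i-1}}^\perp A\big|_{X_i}\quad(0\le i\le D),\qquad
G_{i,g}=\Pi_gP_{\cX_{i-1}}^\perp A^\top\big|_{Y_{i-1}}\quad(1\le i\le D).
\]
Each $G_{i,g}$ maps into $X_i$, and
$\sum_gG_{i,g}=P_{X_i}A^\top|_{Y_{i-1}}$.

If the seed were independent of $A$, each $B_i$ would be nearly an isometry, and
we would have $\|G_{i,g}\|\le\theta/\sqrt s$. We collect the directions in which
these properties fail.
\begin{itemize}
\item Let $U_i\subset X_i$ be spanned by the right singular vectors of $B_i$
whose singular values lie outside $[1-2\kappa,1+2\kappa]$.
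\item Obtain $E_{i,g}$ from $G_{i,g}$ by replacing each singular value $\sigma$
with $\max\{\sigma-\theta/\sqrt s,0\}$, and put $E_i=\sum_gE_{i,g}$. Let
$V_i\subset X_i$ be spanned by the left singular vectors of $E_i$ whose singular
values exceed $\kappa$.
\end{itemize}
The \emph{search space} of $y$ is
\[
W(y,K)=U_0+\dots+U_D+V_1+\dots+V_D .
\]
It can be computed in $O(n^3)$ operations.

The inner procedure uses search spaces to reduce the error by a given factor
$\Lambda\ge8$. Its parameters are
\begin{gather*}
\eta=\frac\kappa{40\Lambda},\qquad J=\Big\lceil\frac2\eta\Big\rceil,\qquad
K_1=\Big\lceil\frac2{\eta^2}\Big\rceil,\qquad
K_{j+1}=K_j+\Big\lceil\frac{2(M_{K_j+1}+2)^2}{\eta^2}\Big\rceil,\\
\bar K=K_J+1,\qquad
\gamma=\frac{5\eta}{(M_{\bar K}+2)\sqrt{N_{\bar K}}}.
\end{gather*}
The Euclidean projection $P_\cC$ in Algorithm~\ref{alg:refine} is a group soft
thresholding, whose level is found by sorting.

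\begin{algorithm}[H]
\caption{$\mathrm{Refine}_\Lambda(y^0,R)$}\label{alg:refine}
\begin{algorithmic}
\STATE Input $y^0\in\Sigma_s$ and $R>0$. Put
$\cC=\{y:\|y-y^0\|_{2,1}\le\sqrt{2s}\,R\}$ and $\cN=\{y^0\}$.
\FOR{$\lceil\gamma^{-2}\rceil$ passes}
\FOR{each $y$ in $\cN$ at the start of the pass, and each $j=1,\dots,J$}
\STATE 1. Threshold: $y^{(j)}=y^0+T_{K_js}(y-y^0)$.
\STATE 2. Compute an orthonormal basis of $W(y^{(j)},K_j+1)$.
\STATE 3. For each basis vector $v$, add the two points
$P_\cC(y\pm\gamma Rv)$ to $\cN$.
\ENDFOR
\ENDFOR
\RETURN $\{T_s(y):y\in\cN\}$
\end{algorithmic}
\end{algorithm}

The outer iteration halves the error bound and prunes the candidates.

\begin{algorithm}[H]
\caption{GKTS: group Krylov thresholding search}\label{alg:main}
\begin{algorithmic}
\STATE Input $A,b,s$. Put $\Lambda_0=512/\kappa$, $\cL_0=\{0\}$ and
$R_k=2^{1-k}\|b\|/(1-\theta)$.
\FOR{$k=0,1,2,\dots$}
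\STATE 1. Form the union of $\mathrm{Refine}_{\Lambda_0}(y,R_k)$ over
$y\in\cL_k$.
\STATE 2. Discard every $z$ with $\|Az-b\|>\kappa R_k/128$.
\STATE 3. Greedily select a maximal subset $\cL_{k+1}$ with pairwise distances
at least $R_k/4$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
GKTS shares thresholding and soft shrinkage with the methods of
\cite{Xue,Feng,ZDZW}. It differs from them in that a deleted group can return,
and its steps come from the spectra of the blocks rather than from the gradient
of an objective.
\end{remark}

\begin{remark}
Several ingredients are borrowed. The layers are a group-split form of
Golub--Kahan bidiagonalization \cite{GK}. Their distribution for Gaussian $A$
extends the bidiagonal models of \cite{Si,DE}, and is found by the conditioning
argument familiar from \cite{BM}. Searching a small outlier eigenspace is the
subspace enumeration used in \cite{ABS}, and counting successful steps by the
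decrease of a squared norm is the argument of \cite{FK}. The two test sequences
in Lemma~\ref{lem:key} were suggested by Gauss--Radau quadrature \cite{GM} for
the Marchenko--Pastur law.
\end{remark}

\section{Convergence analysis}\label{sec:conv}

Assumption~\ref{ass} is in force throughout this section. Let $K^*$ be the
larger of the values of $\bar K$ for $\Lambda=8$ and $\Lambda=\Lambda_0$. The
constants are chosen in the order $\theta,\nu,\kappa,K^*,C_0$. Only the first
two lemmas involve probability.

\begin{lemma}\label{lem:rip}
With probability at least $1-e^{-cm}$,
\begin{equation}\label{rip}
(1-\theta)\|v\|\le\|Av\|\le(1+\theta)\|v\|
\qquad\text{for all }v\in\Sigma_{(1+2\nu)s}.
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:known}(i) with
$t=(\theta-\sqrt{1+2\nu}\,\theta_0)\sqrt m$ to each support. There are at most
$2^r\le e^{m/C_0}$ supports, so a union bound suffices for large $C_0$.
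\end{proof}

The upper bound in \eqref{rip} and Lemma~\ref{lem:elem}(i) give
\begin{equation}\label{upper}
\begin{gathered}
\|A^\top\xi\|_{(s)}\le2\|\xi\|\quad(\xi\in\R^m),\qquad
\|Av\|\le2\sqrt K\|v\|\quad(v\in\Sigma_{Ks}),\\
\|Av\|\le2\big(\|v\|+\|v\|_{2,1}/\sqrt s\big)\quad(v\in\R^n).
\end{gathered}
\end{equation}

The seeds produced by the algorithm depend on $A$. The next lemma shows that
this dependence can spoil only boundedly many directions.

\begin{lemma}\label{lem:dim}
With probability at least $1-K^*e^{-m}$, for every $K\le K^*$ and every
$K$-seed,
\begin{equation}\label{blocks}
\|B_i\|\le M_K+2\ \ (0\le i\le D),\qquad
\|E_i\|_F\le M_K\ \ (1\le i\le D),\qquad \dim W\le N_K .
\end{equation}
\end{lemma}

\begin{proof}
Fix $K$ and a deterministic $K$-seed. Reveal $A$ on $X_0$, then $A^\top$ on
$Y_0$, then $A$ on $X_1$, and so on, ending with $A$ on $X_D$. Each of these
subspaces is determined by what was revealed before it.

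Suppose that $A$ has been revealed on $\cX$ and $A^\top$ on $\cY$. By rotation
invariance and induction, the block of $A$ from $\cX^\perp$ to $\cY^\perp$ has
conditionally independent $N(0,1/m)$ entries, in any orthonormal bases
determined by the past. Since $\cX$ is split, we may take each basis vector of
$\cX^\perp$ within a single group. Conditionally on the past, therefore:
\begin{itemize}
\item $B_i$ is such a Gaussian matrix, with $m-\dim\cY_{i-1}$ rows and
$\dim X_i$ columns;
\item the $G_{i,g}$, $g\in\cG$, are independent such matrices, with at most $l$
rows and with $\dim Y_{i-1}$ columns.
\end{itemize}

We have $\dim Y_0\le\min\{r,Ks\}+1$ and
$\dim Y_i\le\dim X_i\le r\dim Y_{i-1}$ for $1\le i\le D$. For the blocks under
consideration this gives
\[
\dim\cY_{i-1}+\dim X_i\le2(K+1)sr^D\le\frac{2(K^*+1)}{C_0}\,m,
\qquad
\dim Y_{i-1}\le2r^D\le\frac{2l}{C_0}.
\]

Let $C_0$ be large. By Lemma~\ref{lem:known}(i) with $t=2$, all singular values
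of $B_i$ lie in $[1-\kappa,1+\kappa]$ with conditional probability at least
$1/2$. By Lemma~\ref{lem:known}(ii), except with probability $e^{-mM_K^2/2}$,
the matrix $B_i$ is within Frobenius distance $M_K$ of a matrix with this
property. In that case $\|B_i\|\le M_K+2$, and Lemma~\ref{lem:known}(iii) gives
$\dim U_i\le M_K^2/\kappa^2$.

Similarly, with conditional probability at least $1/2$,
\[
\max_g\|G_{i,g}\|
\le\frac{\sqrt l+\sqrt{2r^D}+\sqrt{2\log(2r)}}{\sqrt m}
\le\frac\theta{\sqrt s}.
\]
The last inequality holds for large $C_0$ because
$\sqrt{l/m}\le\theta_0/\sqrt s$. Apply Lemma~\ref{lem:known}(ii) to the whole
family $(G_{i,g})_g$. Except with probability $e^{-mM_K^2/2}$, there are
matrices $G_g'$ with $\|G_g'\|\le\theta/\sqrt s$ and
$\sum_g\|G_{i,g}-G_g'\|_F^2\le M_K^2$. Lemma~\ref{lem:known}(iii) then yields
\[
\|E_i\|_F^2=\sum_g\|E_{i,g}\|_F^2\le M_K^2,
\qquad\text{and hence}\qquad \dim V_i\le M_K^2/\kappa^2 .
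\]

Thus \eqref{blocks} fails for the fixed seed with probability at most
$(2D+1)e^{-mM_K^2/2}$. By the definition of $M_K$, the product of this number
and \eqref{seeds} is at most $e^{-m}$. Summing over $K\le K^*$ proves the lemma.
\end{proof}

From now on, $A$ is a fixed matrix satisfying \eqref{rip} and \eqref{blocks},
and $b$ is arbitrary. The following lemma is the core of the analysis.

\begin{lemma}\label{lem:key}
If $\kappa$ is small enough in terms of $D$ and $\varepsilon$ alone, the
following holds. Let $K\le K^*$, $y\in\Sigma_{Ks}$, $x\in\Sigma_s$ and $h=x-y$,
and suppose that $\|Ax-b\|\le\kappa\|h\|$. Then $\ip dh\ge\kappa\|h\|$ for some
$d$ in
\[
\cD=\{d\in W(y,K):\ \|d\|\le M_K+2,\ \|d\|_{(s)}\le2\}.
\]
\end{lemma}

\begin{proof}
The case $h=0$ is trivial. Scaling $x,y,b$ together does not change the seed, so
we take $\|h\|=1$. The set $\cD$ is symmetric. Suppose, for a contradiction,
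that $|\ip dh|<\kappa$ for all $d\in\cD$. In this proof the factors hidden in
$O(\cdot)$ depend only on $D$ and $\theta$, and not on $K$ or $\kappa$.

\emph{Step 1: removing the rounding errors.}
Let $\cS=\cS(x)$ and
\[
\tilde h=P_{X_0}h+\Pi_\cS P_{X_0}^\perp h .
\]
Since $h=-y$ outside $\cS$, \eqref{round} shows that
$h-\tilde h\in\Sigma_{Ks}$ and $\|h-\tilde h\|\le\kappa_K$. Also, $\tilde h$ is
an orthogonal projection of $h$, so $1-\kappa\le\|\tilde h\|\le1$. By
Lemma~\ref{lem:elem}(i),
\begin{equation}\label{orth}
|\ip d{\tilde h}|\le\kappa+2\sqrt K\kappa_K\le2\kappa\qquad(d\in\cD).
\end{equation}
By \eqref{upper}, $\|b-Ay\|\le\|Ah\|+\kappa\le3\sqrt{K+1}$. Writing
$A\tilde h=(b-Ay)+(Ax-b)-A(h-\tilde h)$ and using \eqref{round}, we obtain
\begin{equation}\label{kernel}
\|P_{\cY_{-1}}^\perp A\tilde h\|
\le3\sqrt{K+1}\,\kappa_K+\kappa+2\sqrt K\kappa_K\le2\kappa .
\end{equation}
Put $h_i=P_{X_i}\tilde h$. As the layers are split, the vectors
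$h_1,\dots,h_{D+1}$ are all supported on $\cS$.

\emph{Step 2: the action of the blocks on $h_i$.}
Let $0\le i\le D$ and $p=P_{U_i}h_i$. Every unit vector of $U_i$ belongs to
$\cD$, so $\|p\|\le2\kappa$ by \eqref{orth}. If $B_ip\ne0$, let
\[
\xi=B_ip/\|B_ip\|,\qquad d=B_i^\top\xi=P_{X_i}A^\top\xi .
\]
Then $d\in U_i$ and $\|d\|\le M_K+2$. Since $X_i$ is split, \eqref{upper} gives
$\|d\|_{(s)}\le2$. Hence $d\in\cD$ and
$\|B_ip\|=\ip d{\tilde h}\le2\kappa$. On the complement of $U_i$, the singular
values of $B_i$ are within $2\kappa$ of $1$. Therefore
\begin{equation}\label{iso}
\big|\,\|B_ih_i\|-\|h_i\|\,\big|\le6\kappa\qquad(0\le i\le D).
\end{equation}

Now let $1\le i\le D$, and let $\xi\in Y_{i-1}$ be a unit vector. Let $\xi'$ be
its projection onto the right singular vectors of $E_i$ with singular values
above $\kappa$. Then $\|E_i(\xi-\xi')\|\le\kappa$. The vector $E_i\xi'$ lies in
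$V_i$, has norm at most $M_K$, and satisfies
\[
\|\Pi_gE_i\xi'\|=\|E_{i,g}\xi'\|\le\|G_{i,g}\xi'\|\le\|\Pi_gA^\top\xi'\|
\qquad(g\in\cG).
\]
So it belongs to $\cD$, and $|\ip{E_i\xi}{h_i}|\le3\kappa$ by \eqref{orth}.
Recall that $\|G_{i,g}-E_{i,g}\|\le\theta/\sqrt s$ and that $h_i$ is supported
on $\cS$. It follows that
\[
\ip\xi{Ah_i}=\sum_g\ip{G_{i,g}\xi}{h_i}
\le\frac\theta{\sqrt s}\sum_{g\in\cS}\|\Pi_gh_i\|+3\kappa .
\]
Maximizing over $\xi$ gives
\begin{equation}\label{contract}
\|P_{Y_{i-1}}Ah_i\|\le\theta\|h_i\|+3\kappa\qquad(1\le i\le D).
\end{equation}

\emph{Step 3: growth along the layers.}
Define $f_0=-P_{Y_0}Ah_1$, and $f_i=B_ih_i$ for $1\le i\le D$. Then
$f_i\in Y_i$, so these vectors are orthogonal. By \eqref{bidiag}, the component
of $A\tilde h$ in $Y_i$ equals $f_i+P_{Y_i}Ah_{i+1}$ for $1\le i\le D$, and
equals $P_{Y_{D+1}}Ah_{D+1}$ for $i=D+1$. By \eqref{kernel}, each of these
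components has norm at most $2\kappa$. Consequently,
\begin{equation}\label{chain}
Ah_i=f_i-f_{i-1}+O(\kappa)\quad(1\le i\le D),\qquad
Ah_{D+1}=-f_D+O(\kappa).
\end{equation}
Introduce the nonnegative numbers
\[
a_0=\|f_0\|^2,\qquad a_i=\theta^{2i}\|h_i\|^2\quad(1\le i\le D+1),
\]
all of which are at most $4$. By \eqref{iso},
$\theta^{2i}\|f_i\|^2=a_i+O(\kappa)$ for $0\le i\le D$. By \eqref{contract} and
\eqref{chain}, $\|f_{i-1}\|\le\theta\|h_i\|+O(\kappa)$ for $1\le i\le D$. Thus
\begin{equation}\label{mono}
a_{i-1}\le a_i+O(\kappa)\qquad(1\le i\le D).
\end{equation}

\emph{Step 4: this growth is incompatible with \eqref{rip}.}
Let $c_0=0$, and let $c_1,\dots,c_{D+1}$ be numbers of size $O(1)$. The vector
$v=\sum_{i=1}^{D+1}c_ih_i$ belongs to $\Sigma_s$, and by \eqref{chain},
\[
\|v\|^2=\sum_{i=1}^{D+1}c_i^2\theta^{-2i}a_i,\qquad
\|Av\|^2=\sum_{i=0}^D(c_{i+1}-c_i)^2\theta^{-2i}a_i+O(\kappa).
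\]
First take $c_i=i\theta^i$, for which
$c_{i+1}-c_i=\theta^i(\theta-(1-\theta)i)$. The lower bound in \eqref{rip}
becomes
\begin{equation}\label{low}
\sum_{i=0}^D\big[\theta^2-2\theta(1-\theta)i\big]a_i
\ge(1-\theta)^2(D+1)^2a_{D+1}-O(\kappa).
\end{equation}
Next take $c_i=i(-\theta)^i$, for which
$|c_{i+1}-c_i|=\theta^i(\theta+(1+\theta)i)$. The upper bound in \eqref{rip}
becomes
\begin{equation}\label{up}
\sum_{i=0}^D\big[\theta^2+2\theta(1+\theta)i\big]a_i
\le(1+\theta)^2(D+1)^2a_{D+1}+O(\kappa).
\end{equation}
Multiply \eqref{low} by $(1+\theta)^2$, subtract $(1-\theta)^2$ times
\eqref{up}, and divide by $4\theta$. The terms in $a_{D+1}$ cancel, leaving
\[
\sum_{i=0}^D\big[\theta^2-(1-\theta^2)i\big]a_i\ge-O(\kappa).
\]
With $\omega$ from \eqref{omega}, this reads
\[
\omega\sum_{i=0}^Da_i+(1-\theta^2)\sum_{i=0}^D\Big(i-\frac D2\Big)a_i
\le O(\kappa).
\]
Pairing $i$ with $D-i$ and using \eqref{mono} shows that the second sum is at
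least $-O(\kappa)$. Since $\omega>0$, the numbers $a_0,\dots,a_D$ are
$O(\kappa)$. By \eqref{low}, so is $a_{D+1}$.

Hence $w=h_1+\dots+h_{D+1}\in\Sigma_s$ has norm $O(\sqrt\kappa)$. By
\eqref{kernel} and \eqref{rip},
\[
\|B_0h_0\|=\|P_{\cY_{-1}}^\perp(A\tilde h-Aw)\|=O(\sqrt\kappa),
\]
and then $\|h_0\|=O(\sqrt\kappa)$ by \eqref{iso}. Altogether
$1-\kappa\le\|\tilde h\|=O(\sqrt\kappa)$, which is false for small $\kappa$.
\end{proof}

We fix such a $\kappa$ and turn to the inner procedure.

\begin{lemma}\label{lem:refine}
Let $\Lambda\in\{8,\Lambda_0\}$, $y^0\in\Sigma_s$ and $R>0$. Then
$\mathrm{Refine}_\Lambda(y^0,R)$ uses $O(n^3)$ operations and returns at most
$L_\Lambda$ points of $\Sigma_s$, where $L_\Lambda$ is a constant. Every
$x\in\Sigma_s$ with
\[
\|x-y^0\|\le R,\qquad\|Ax-b\|\le\kappa R/(4\Lambda)
\]
is within $R/\Lambda$ of a returned point.
\end{lemma}

\begin{proof}
By \eqref{blocks}, a pass multiplies $\#\cN$ by at most $1+2JN_{\bar K}$. This
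proves the claims on size and cost. For the last claim we scale so that $R=1$.
Since $x-y^0\in\Sigma_{2s}$, we have $x\in\cC$.

Consider any $y\in\cC$ with $\|x-y\|\ge1/(2\Lambda)$, and put $u=y-y^0$. The
vectors $T_{K_{j+1}s}(u)-T_{K_js}(u)$, $1\le j\le J$, have disjoint group
supports. For some $j$, this vector, which we call $u'$, therefore satisfies
$\|u'\|_{2,1}\le\sqrt{2s}/J\le\eta\sqrt s$. With $u''=u-T_{K_{j+1}s}(u)$, we
have $y-y^{(j)}=u'+u''$. Lemma~\ref{lem:elem}(ii) gives
\[
\|u'\|\le\|y-y^{(j)}\|\le\sqrt{2/K_j}\le\eta,\qquad
\|u''\|\le\sqrt{2/K_{j+1}}\le\frac\eta{M_{K_j+1}+2}.
\]
In particular, $\|x-y^{(j)}\|\ge1/(4\Lambda)$, so Lemma~\ref{lem:key} applies to
$y^{(j)}$ with $K=K_j+1$. It provides $d\in\cD$ with
$\ip d{x-y^{(j)}}\ge\kappa/(4\Lambda)=10\eta$. We have $|\ip d{u'}|\le4\eta$ by
Lemma~\ref{lem:elem}(i), and $|\ip d{u''}|\le\eta$ by the Cauchy--Schwarz
inequality. Hence $\ip d{x-y}\ge5\eta$.

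Since $\|d\|\le M_{\bar K}+2$ and the search space has dimension at most
$N_{\bar K}$, one of its basis vectors $v$ satisfies $|\ip v{x-y}|\ge\gamma$.
The map $P_\cC$ is nonexpansive and fixes $x$. For the appropriate sign,
\[
\|x-P_\cC(y\pm\gamma v)\|^2\le\|x-y\|^2-\gamma^2 .
\]
Thus each pass lowers $\dist(x,\cN)^2$ by at least $\gamma^2$, until
$\dist(x,\cN)<1/(2\Lambda)$. The initial distance is at most $1$, so this
happens within $\lceil\gamma^{-2}\rceil$ passes. Lemma~\ref{lem:elem}(iii)
finishes the proof.
\end{proof}

Repeated refinement alone would let the lists grow exponentially. The next lemma
shows that pruning keeps them bounded, whatever the dynamic range of the
solutions.

\begin{lemma}\label{lem:size}
There is a constant $L$ with the following property. Let $t>0$ and
$\cZ\subset\Sigma_s$. If distinct points of $\cZ$ are at least $t$ apart, and
$\|Az-b\|\le\kappa t/32$ for all $z\in\cZ$, then $\#\cZ\le L$.
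\end{lemma}

\begin{proof}
It suffices to treat finite nonempty $\cZ$. Put $\cZ_0=\cZ$. Suppose that
$\cZ_j$ has at least two points, so that its diameter $t_j$ is at least $t$.
Apply Lemma~\ref{lem:refine} with $\Lambda=8$, $R=t_j$ and any $y^0\in\cZ_j$. It
covers $\cZ_j$ by $L_8$ balls of radius $t_j/8$. Hence there is a subset
$\cZ_{j+1}\subset\cZ_j$ of diameter at most $t_j/4$ with
$\#\cZ_{j+1}\ge\#\cZ_j/L_8$. The process stops at some $\cZ_Q=\{x\}$, and
$\#\cZ\le L_8^Q$. It remains to bound $Q$.

For $j<Q$, choose $z^j\in\cZ_j$ with $\rho_j:=\|z^j-x\|\ge t_j/2$. Then
$\rho_j\ge t$, and each $\rho_j$ is at most half of the preceding one. Define
the bands
\[
\mathcal B_j=\Big\{g:\ \frac{\nu\rho_j}{\sqrt s}<\|x_g\|
 \le\frac{\rho_j}{\sqrt{\nu s}}\Big\}.
\]
We claim that $\#\mathcal B_j>\nu s$. Suppose not. Outside $\cS(z^j)$ the vector
$x-z^j$ equals $x$, so fewer than $\nu s$ of the groups there lie above the
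band. Those below the band have combined Euclidean norm at most $\nu\rho_j$.
Thus $x-z^j=v+v'$ with $v\in\Sigma_{(1+2\nu)s}$, $v'\in\Sigma_s$ and
$\|v'\|\le\nu\rho_j$. By \eqref{rip},
\[
\|A(x-z^j)\|\ge\big[(1-\theta)(1-\nu)-2\nu\big]\rho_j
\ge\tfrac58(1-\theta)\rho_j .
\]
This contradicts $\|A(x-z^j)\|\le\kappa t/16\le(1-\theta)\rho_j/16$, and the
claim follows.

Since the $\rho_j$ decrease geometrically, a group lies in at most
$1+\frac32\log_2(1/\nu)$ bands. Only the nonzero groups of $x$, at most $s$ in
number, lie in any band. Therefore $Q\le\nu^{-1}(1+\frac32\log_2(1/\nu))$.
\end{proof}

We can now prove the two main results. Put $c_1=\kappa/(4\Lambda_0)$ and
$\cL_{\le k}=\cL_0\cup\dots\cup\cL_k$.

\begin{theorem}[List recovery]\label{thm:list}
Under Assumption~\ref{ass}, with probability at least $1-e^{-cm}$, the following
statements hold simultaneously for all $b\ne0$ and all $k\ge0$.
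\begin{enumerate}[(i)]
\item $\cL_k\subset\Sigma_s$ and $\#\cL_k\le L$. Each iteration of GKTS costs
$O(n^3)$ operations.
\item Every $x\in\Sigma_s$ with $\|Ax-b\|\le c_1R_k$ satisfies
$\dist(x,\cL_k)\le R_k$.
\item Every $x\in\Sigma_s$ satisfies
$\dist(x,\cL_{\le k})\le C\big(\|Ax-b\|+2^{-k}\|b\|\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work on the events of Lemmas~\ref{lem:rip} and~\ref{lem:dim}. Statement (i)
follows from Lemma~\ref{lem:refine} and from Lemma~\ref{lem:size}, applied to
$\cL_{k+1}$ with $t=R_k/4$.

We prove (ii) by induction. For $k=0$, the bound $c_1\le(1-\theta)/2$ gives
$\|Ax-b\|\le\|b\|$, so $\|x\|\le R_0$ by \eqref{rip}. Now suppose that
$\|Ax-b\|\le c_1R_{k+1}$. By induction, $x$ is within $R_k$ of a point of
$\cL_k$. By Lemma~\ref{lem:refine}, Step~1 produces some $z\in\Sigma_s$ with
$\|z-x\|\le R_k/\Lambda_0$. By \eqref{upper},
\[
\|Az-b\|\le3\|z-x\|+c_1R_k\le4R_k/\Lambda_0=\kappa R_k/128,
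\]
so $z$ survives Step~2. By maximality, $z$ is within $R_k/4$ of $\cL_{k+1}$.
Hence $\dist(x,\cL_{k+1})\le R_k/\Lambda_0+R_k/4\le R_{k+1}$.

For (iii), let $j\le k$ be the largest index with $\|Ax-b\|\le c_1R_j$. Either
$j=k$ or $R_j<2\|Ax-b\|/c_1$, and in both cases (ii) gives the claim. If there
is no such index, then $\|b\|\le C\|Ax-b\|$. In that case \eqref{rip} gives
$\|x\|\le C\|Ax-b\|$, and we use the point $0\in\cL_0$.
\end{proof}

\begin{theorem}[Uniform recovery]\label{thm:unique}
For every $\varepsilon>0$ there are $c,C,C_0>0$ such that the following holds.
Let $A$ have independent $N(0,1/m)$ entries, where
\[
(2+\varepsilon)sl\le m\le n,\qquad l\ge C_0r^2 .
\]
Run GKTS with $D=2$, and let $\hat x^k$ minimize $\|Az-b\|$ over
$z\in\cL_{\le k}$. With probability at least $1-e^{-cm}$, for all
$\underline x\in\R^n$ and $e\in\R^m$ in \eqref{data} and all $k\ge1$, the point
$\hat x^k$ is computed in at most $Ckn^3$ operations and
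\[
\|\hat x^k-\underline x\|\le C\Big(\|e\|+\|\underline x-T_s(\underline x)\|
+\frac{\|\underline x-T_s(\underline x)\|_{2,1}}{\sqrt s}+2^{-k}\|b\|\Big).
\]
\end{theorem}

\begin{proof}
The union bound in Lemma~\ref{lem:rip} also shows that, with probability at
least $1-e^{-cm}$,
\[
\|Av\|\ge c_2\|v\|\quad(v\in\Sigma_{2s}),\qquad
c_2=\tfrac12\big(1-\sqrt{2/(2+\varepsilon)}\big).
\]
Let $x=T_s(\underline x)$. By \eqref{upper} and the choice of $\hat x^k$,
\[
c_2\|\hat x^k-x\|\le\|A\hat x^k-b\|+\|Ax-b\|
\le2\|Ax-b\|+3\dist(x,\cL_{\le k}).
\]
Apply Theorem~\ref{thm:list}(iii), and estimate
$\|Ax-b\|\le\|e\|+\|A(\underline x-x)\|$ by the last inequality in
\eqref{upper}.
\end{proof}

\begin{remark}
Taking $D=\lceil4/\varepsilon\rceil$, and $\varepsilon/2$ in place of
$\varepsilon$, shows that Theorem~\ref{thm:list} holds for
$m\ge(1+\varepsilon)sl$ and $l\ge C_0r^{\lceil4/\varepsilon\rceil}$. Neither
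leading constant can be lowered for any matrix or decoder. If $m<2sl$ and
$2s\le r$, the kernel of $A$ contains a nonzero vector of $\Sigma_{2s}$, so two
signals in $\Sigma_s$ have the same data. If $m<sl$, a whole line of signals in
$\Sigma_s$ has the same data, and no finite list approximates it.
\end{remark}

\section{Application to the non-Lipschitz model}\label{sec:app}

In this section Assumption~\ref{ass} holds, and $A$ satisfies \eqref{rip} and
\eqref{blocks}. As in \cite{ZDZW}, the function $\psi:[0,\infty)\to[0,\infty)$
is concave and coercive, and is $C^2$ on $(0,\infty)$. It satisfies $\psi(0)=0$
and $\psi'(0+)=\infty$, and $\psi''$ is increasing. In particular, $\psi$ is
increasing and subadditive, and $|\psi''|$ is nonincreasing.

We begin with exact data.

\begin{corollary}\label{cor:exact}
The system $Ax=b$ has at most $L$ solutions in $\Sigma_s$. Let $x$ be one of
them, and let $R_k<\min_{g\in\cS(x)}\|x_g\|$. Then least squares on the group
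support of some $z\in\cL_k$ returns $x$ exactly.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:size} applies to any finite set of solutions, with $t$ small
enough. By Theorem~\ref{thm:list}(ii), some $z\in\cL_k$ is within $R_k$ of $x$,
so $\cS(z)\supset\cS(x)$. The columns of $A$ in $\cS(z)$ are linearly
independent by \eqref{rip}.
\end{proof}

In particular, this procedure finds every global minimizer of the constrained
model $\min\{\sum_g\psi(\|x_g\|):Ax=b\}$ that lies in $\Sigma_s$. For the
penalized model \eqref{model}, the next guarantee needs no assumption on $b$.

\begin{corollary}\label{cor:approx}
For $z\in\R^n$, obtain $\tilde z$ by deleting the groups with
$\|z_g\|^2\le\alpha\psi(\|z_g\|)$. If $4^{-k}\|b\|^2\le\alpha\psi(\|b\|/4)$,
then
\[
\min_{z\in\cL_{\le k}}\cE(\tilde z)\le C\inf_{x\in\Sigma_s}\cE(x),
\]
where $C$ does not depend on $b$, $\alpha$ or $\psi$.
\end{corollary}

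\begin{proof}
Let $x\in\Sigma_s$. Either $\|Ax-b\|\ge\|b\|/2$, or $\|x\|\ge\|b\|/4$ by
\eqref{rip}. Subadditivity of $\psi$ therefore gives
\[
\cE(x)\ge\min\{\|b\|^2/8,\ \alpha\psi(\|b\|/4)\}\ge4^{-k}\|b\|^2/8 .
\]
By Theorem~\ref{thm:list}(iii), some $z\in\cL_{\le k}$ satisfies
$\|z-x\|^2\le C\cE(x)$.

The function $\varphi(t)=\min\{t^2,\alpha\psi(t)\}$ is nondecreasing and
satisfies $\varphi(2t)\le4\varphi(t)$. Hence
$\varphi(t+t')\le4\varphi(t)+4\varphi(t')$, and
\[
\|z-\tilde z\|^2+\alpha\sum_g\psi(\|\tilde z_g\|)=\sum_g\varphi(\|z_g\|)
\le4\alpha\sum_g\psi(\|x_g\|)+4\|z-x\|^2\le C\cE(x).
\]
Finally, \eqref{upper} gives
$\|A\tilde z-b\|\le\|Ax-b\|+3\|z-x\|+2\|z-\tilde z\|\le C\sqrt{\cE(x)}$.
\end{proof}

Lastly, GKTS provides starting points for FITS$^3$. Without extrapolation, one
iteration of that algorithm for \eqref{model} is as follows \cite{ZDZW}. The
groups of $x^j$ with norm below $\tau$ are deleted, which gives $\tilde x^j$.
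The deleted groups remain zero, and the others are updated by
\[
x_g^{j+1}=\operatorname{shrink}\Big(
\tilde x_g^j-\frac1\beta\big(A^\top(A\tilde x^j-b)\big)_g,\
\frac\alpha\beta\psi'(\|\tilde x_g^j\|)\Big).
\]
Here $\beta>\|A\|^2$ and $\operatorname{shrink}(v,t)=\max\{1-t/\|v\|,0\}\,v$.

\begin{corollary}\label{cor:fits}
Let $x^*\in\Sigma_s$ be a nonzero local minimizer of $\cE$, for instance a
global one, and put $\mu=\min_{g\in\cS(x^*)}\|x_g^*\|$. Suppose that
\[
\|Ax^*-b\|\le c_1\mu/8,\qquad\alpha|\psi''(\mu/2)|\le(1-\theta)^2/2 .
\]
Then there are $k\ge0$ with $\mu/8<R_k\le\mu/4$ and $x^0\in\cL_k$ such that the
above iteration with $\tau=2R_k$ satisfies
\[
\|x^j-x^*\|\le\Big(1-\frac{(1-\theta)^2}{2\beta}\Big)^jR_k\qquad(j\ge0).
\]
\end{corollary}

\begin{proof}
By \eqref{rip}, $(1-\theta)\mu\le\|b\|+c_1\mu/8$. Hence $\mu\le R_0$, and such a
$k$ exists. Theorem~\ref{thm:list}(ii) provides $x^0\in\cL_k$ with
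$\|x^0-x^*\|\le R_k$.

Suppose that $\|x^j-x^*\|\le R_k$, and let $\cS=\cS(x^*)$. The groups of $x^j$
in $\cS$ have norm at least $3\mu/4>\tau$, and the others have norm at most
$R_k<\tau$. Thus $\tilde x^j=\Pi_\cS x^j$. The first-order condition on $\cS$
says that $x^*$ is a fixed point of the update. The map
$\operatorname{shrink}$ is $1$-Lipschitz in each argument. Writing $A_\cS$ for
the columns of $A$ in $\cS$, we obtain
\[
\|x^{j+1}-x^*\|\le\Big(\Big\|I-\frac1\beta A_\cS^\top A_\cS\Big\|
+\frac\alpha\beta|\psi''(\mu/2)|\Big)\|x^j-x^*\| .
\]
By \eqref{rip}, the factor in parentheses is at most $1-(1-\theta)^2/(2\beta)$.
The claim follows by induction.
\end{proof}

The value of $\mu$ need not be known. Running FITS$^3$ from all points of
$\cL_0,\cL_1,\dots$ includes the successful start among the first
$O(1+\log(R_0/\mu))$ runs.

\section{Conclusions}

For Gaussian measurements and groups of length $l\ge C(\varepsilon)r^2$, stable
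uniform recovery in polynomial time is possible from $(2+\varepsilon)sl$
measurements, which matches the information-theoretic limit at every sparsity
level. For groups whose length is a higher power of $r$, list recovery is
possible from $(1+\varepsilon)sl$ measurements. In both regimes the algorithm
also gives global guarantees for the non-Lipschitz model relative to vectors
with at most $s$ nonzero groups.

The constants in the running time and in the list size are far too large for
practical use, and we report no numerical experiments. We do not claim that the
exponents of $r$ in \eqref{tradeoff} are the smallest possible, and our results
say nothing about groups of bounded length.

\end{document}
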